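# Quasiconvexity of continuous piecewise polynomial functions: exact conditions, complexity of the quadratic case and an application in hybrid MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper characterizes quasiconvexity of continuous piecewise polynomial functions on finite semialgebraic partitions of a closed convex set. The pieces may be nonconvex or constant. Two local conditions are combined with half-space conditions on a single reference point. For quadratic pieces on an explicitly given rational polyhedral partition, this yields a polynomial-time test in variable dimension, provided that each piece is convex, has Hessian rank at most two, or comes with generators of its region. Without this proviso the problem is coNP-complete, already for rank three. The results are applied to hybrid MPC with a scalar piecewise affine input map. If at least two inputs in the horizon affect the cost, the initial conditions that give a quasiconvex problem are described by $N(\nu-1)$ linear inequalities, where $N$ is the horizon and $\nu$ the number of modes.**

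## I. INTRODUCTION

This paper gives necessary and sufficient conditions for a continuous piecewise polynomial function to be quasiconvex. The starting point is the theorem of Almér, Mariéthoz and Morari [3], which covers strictly convex quadratic pieces on a rectangular grid. They note that other polytopes can be handled, and they show that in dimension $n\ge2$ every quasiconvex function of their class is convex. Here the pieces have any degree and any curvature, and the regions may be curved, nonconvex or unbounded. The class therefore contains many functions that are quasiconvex without being convex.

The conditions of [3] are not sufficient in this class, and no local conditions can be, because a function may rise to a plateau and descend again far away. We show that the missing information is carried by certain level surfaces, which we call rims. It suffices to check that one reference point lies on the lower side of every rim. The proof combines the method of [3], which restricts the function to lines, with the Tietze–Nakajima theorem [7].

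Each of the two local conditions has a history. The condition inside the regions is the classical second-order condition for smooth functions [4], [9]. Its viscosity form is sufficient for functions without local maxima [5], a hypothesis that excludes constant pieces. The condition between regions is the slope inequality of [3]. Interface tests for *convexity* of piecewise functions are developed in [6], [11], [18], and quasiconvexity of a single quadratic on a convex set is characterized in [10], [16]. To our knowledge, the rim condition and the resulting characterization are new.

For quadratic pieces on polyhedra, all conditions that couple different regions can be checked by linear programming. The only hard part is to test an indefinite piece on its own region, and we show that hardness begins at Hessian rank three. This complements the known results for one polynomial, where quasiconvexity on $\mathbb R^n$ is hard from degree four [2] and convexity on a box is hard from degree three [1].

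We also return to the model predictive control (MPC) problem of [3], where the test examines exponentially many surfaces. If at least two inputs affect the cost, we obtain a test that is polynomial in the horizon and allows semidefinite weights, dead zones and saturation.

Section II defines the function class and Section III recalls two known results. Section IV studies the function along a segment, which leads to the main theorem in Section V. Section VI treats quadratic pieces, Section VII treats hybrid MPC and Section VIII gives examples. Conclusions are drawn in Section IX.

## II. PIECEWISE POLYNOMIAL FUNCTIONS

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be convex and let $\Omega=\bigcup_{i=1}^m\Omega_i$. Each region $\Omega_i$ is the closure of a nonempty open semialgebraic set, and the interiors of the regions are pairwise disjoint. Let

$$V(x)=V_i(x)\quad\text{if }x\in\Omega_i, \tag{1}$$

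where the pieces $V_i$ are polynomials with $V_i=V_j$ on $S_{ij}:=\Omega_i\cap\Omega_j$. Then $\Omega$ is closed and $V$ is continuous.

Let $\Sigma$ be the set of points $x\in\operatorname{int}\Omega$ such that, for some $i$, either $x\in\partial\Omega_i$, or $x\in\Omega_i$ is a critical point of a nonconstant piece $V_i$. This set is semialgebraic, closed in $\operatorname{int}\Omega$ and of dimension at most $n-1$. Near any other interior point, $V$ is a single polynomial that is either constant or has nonzero gradient.

A *crossing* is a pair $(x,e)$, where $\Sigma$ is a smooth hypersurface near $x\in\Sigma$ and $e$ is a unit normal at $x$. Then $\Sigma$ splits a small neighborhood $W$ of $x$ into two connected open sets $W_-$ and $W_+$, with $e$ pointing into $W_+$. Each of them lies in one region, possibly the same one. Call the corresponding pieces $V_-$ and $V_+$. Since they agree on $\Sigma\cap W$, their gradients have the same tangential component $\tau(x)$, and

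$$\nabla V_+(x)-\nabla V_-(x)=J(x)\,e. \tag{2}$$

The *jump* $J(x)$ does not depend on the orientation of $e$.

*Definition 2.1:* A crossing $(x,e)$ is a *rim* of level $c$ if, for small $W$, we have $V=c$ on $\Sigma\cap W$ and $V<c$ on $W_-$.

We use the following facts on semialgebraic sets [8, Ch. 2]. Such a set is a finite disjoint union of connected semialgebraic analytic manifolds. Semialgebraic maps do not increase dimension. If $Z$ is nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$. A negative dimension means that the set is empty.

*Lemma 2.1:* There is a semialgebraic set $E\subset\Sigma$ with $\dim E\le n-2$ such that $\Sigma$ is a smooth hypersurface near each $x\in\Sigma\setminus E$, and at each such point one of the following holds.

- (a) $\tau(x)\ne0$.
- (b) For small $W$, $V$ equals a constant $c$ on $\Sigma\cap W$, and $V-c$ has constant sign (positive, negative or zero) on each of $W_-$ and $W_+$.

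Moreover, the rims have only finitely many levels.

*Proof:* Split $\Sigma$ into finitely many connected semialgebraic analytic manifolds $M$, each contained in one region. Put into $E$ the points of $\Sigma$ that lie in $\overline M$ when $\dim M\le n-2$, or in $\overline M\setminus M$ when $\dim M=n-1$. Near any remaining point, $\Sigma$ coincides with one $M$ of dimension $n-1$.

If $V$ is not constant on such an $M$, then by analyticity the critical points of $V|_M$ form a set of dimension at most $n-2$. Add them to $E$. At the other points of $M\setminus E$, (a) holds.

If $V=c$ on $M$, consider

$$Z:=\{x\in\operatorname{int}\Omega\setminus\Sigma\mid V(x)=c,\ \nabla V(x)\ne0\}.$$

This set has dimension at most $n-1$ and is disjoint from $M$. Hence $M\cap\overline Z$ has dimension at most $n-2$, and we add it to $E$. At a point of $M\setminus E$, choose $W$ disjoint from $Z$. If $V_\pm$ is constant, it equals $c$. Otherwise its gradient is nonzero on $W_\pm$, so it does not take the value $c$ there. Since $W_\pm$ is connected, (b) holds.

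Finally, for a rim of level $c$, the set $\Sigma\cap W$ contains an open part of some $M$ of dimension $n-1$. By analyticity, $V=c$ on all of $M$. There are only finitely many $M$. ∎

## III. QUASICONVEXITY

*Definition 3.1:* A segment $[x,y]\subset\Omega$ has a *peak* if the maximum of $V$ on it exceeds $\max\{V(x),V(y)\}$. The maximizer closest to $y$ is then its *last peak*. The function $V$ is *quasiconvex* if no segment has a peak, or equivalently if all sets $L_t:=\{x\in\Omega\mid V(x)\le t\}$ are convex.

By continuity, having a peak is an open condition on $(x,y)$. The next two lemmas are known.

*Lemma 3.1 (Tietze–Nakajima, see [7, Theorem 1]):* Let $X\subset\mathbb R^n$ be closed and connected. If every point of $X$ is the center of an open ball whose intersection with $X$ is convex, then $X$ is convex.

*Lemma 3.2 ([10], [16]):* Let $q$ be a nonconvex quadratic function with Hessian rank $\rho$, and let $C$ be a convex set with nonempty interior. Then $q$ is quasiconvex on $C$ iff both of the following hold.

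1) The Hessian has exactly one negative eigenvalue and $q$ has a critical point. Equivalently,
$$q=\delta-\alpha_0a_0^2+\sum_{k=1}^{\rho-1}\alpha_ka_k^2, \tag{3}$$
where all $\alpha_k>0$ and the $a_k$ are affine functions with linearly independent linear parts.

2) $C$ is contained in one of the two closed convex sets $K^\pm:=\{x\mid q(x)\le\delta,\ \pm a_0(x)\ge0\}$.

## IV. THE ONE-DIMENSIONAL CASE

We first locate the peaks of $V$ along a segment. The following two local conditions are assumed throughout this section:

$$r'\nabla^2V(x)\,r\ge0\quad\text{if }x\in\operatorname{int}\Omega\setminus\Sigma\text{ and }r'\nabla V(x)=0, \tag{4}$$

$$J(x)\ge0\quad\text{at every crossing with }\tau(x)\ne0. \tag{5}$$

A segment is called *transversal* if, apart from its end points, it lies in $\operatorname{int}\Omega$, avoids $E$ and is nowhere tangent to $\Sigma$.

*Lemma 4.1:* Assume (4) and (5). Let $w$ be the last peak of a transversal segment $[x,y]$ and let $r:=y-x$. Then $w\in\Sigma$ and one of the following holds.

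- (a) There is a rim $(w,e)$ with $e'r<0$.
- (b) $\tau(w)\ne0$ and $r'\nabla V_-(w)=r'\nabla V_+(w)=0$.

*Proof:* Suppose that $w\notin\Sigma$. Near $w$, $V$ is a polynomial. It is not constant along the segment, because $V<V(w)$ after $w$. Hence $w$ is a strict local maximizer along the segment, and $\nabla V(w)\ne0$.

Take coordinates $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ with the $\eta$-axis along $\nabla V(w)$. In a small convex cylinder around $w$, the implicit function theorem gives

$$\{V<V(w)\}=\{\eta<\psi(\xi)\}$$

with $\psi$ smooth. Differentiating $V(\xi,\psi(\xi))=V(w)$ twice in a direction $v$ gives

$$\tilde v'\nabla^2V\,\tilde v+\frac{\partial V}{\partial\eta}\,v'\nabla^2\psi\,v=0,\qquad \tilde v:=(v,\,v'\nabla\psi),$$

where $\tilde v'\nabla V=0$. By (4), $\psi$ is concave, so $\{\eta<\psi(\xi)\}$ is convex. This set contains points of the segment on both sides of $w$ but not $w$ itself, a contradiction. Thus $w\in\Sigma\setminus E$.

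If case (b) of Lemma 2.1 holds at $w$, orient $e$ so that $e'r<0$. The segment enters $W_-$ after $w$, so $V<V(w)$ at some points of $W_-$, and therefore on all of $W_-$. Hence $(w,e)$ is a rim.

If $\tau(w)\ne0$, orient $e$ so that $e'r>0$. Since $w$ is a maximizer, $r'\nabla V_-(w)\ge0\ge r'\nabla V_+(w)$. By (2) and (5), $r'\nabla V_+(w)\ge r'\nabla V_-(w)$. Both derivatives therefore vanish. ∎

*Lemma 4.2:* Assume (4) and (5). Let $C\subset\Omega$ be convex and open relative to $\Omega$. If $V$ is not quasiconvex on $C$, there are $x,y\in C$ and a rim $(w,e)$ with $w\in[x,y]$ and $V(w)>\max\{V(x),V(y)\}$.

*Proof:* The pairs $(x,y)$ of interior points of $C$ whose segment has a peak form a nonempty open subset of $\mathbb R^{2n}$. Let $T$ be the set of pairs $(w,r)$, with $w\in\Sigma$ and $|r|=1$, of one of three kinds:

- $w\in E$;
- $w\notin E$ and $r$ is tangent to $\Sigma$ at $w$;
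- $\nabla V_i(w)\ne0$ and $r'\nabla V_i(w)=0$ for some $i$.

The set $T$ is semialgebraic, and each kind has dimension at most $(n-1)+(n-2)$. Hence the pairs $(w+sr,\,w+tr)$ with $(w,r)\in T$ and $s,t\in\mathbb R$ form a set of dimension at most $2n-1$. Choose $(x,y)$ with a peak outside this set. The segment is transversal and alternative (b) of Lemma 4.1 is excluded, so its last peak is a rim point. ∎

The dimension count also shows that almost every segment in $\Omega$ is transversal.

## V. THE $n$-DIMENSIONAL CASE

Lemma 4.2 leaves only the peaks at rims. The main theorem shows that one reference point detects whether such a peak exists.

*Theorem 5.1:* Let $V$ be a continuous piecewise polynomial function as in Section II. Let $z\in\Omega$ be any point such that $V(z)$ is smaller than the level of every rim. Then $V$ is quasiconvex iff the following conditions hold.

1) The tangential Hessian condition (4) holds.
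2) The jump condition (5) holds.
3) Every rim $(x,e)$ satisfies
$$e'(z-x)\le0. \tag{6}$$

*Remark 5.1:* A point $z$ always exists. If there are no rims, it is arbitrary and condition 3) is void. Otherwise, by Lemma 2.1 there is a rim of lowest level, and any point of its side $W_-$ will do. No minimization of $V$ is needed.

*Remark 5.2:* Condition 2) corresponds to the second condition of [3, Theorem 5.1]. Condition 3) takes the place of the first, and condition 1) takes the place of strict convexity of the pieces.

*Proof:* We begin with necessity. If (4) fails at $x$ in the direction $r$, then $x$ is a strict local maximizer along $r$, which gives a peak.

Suppose that $J(x)<0$ and $\tau(x)\ne0$ at a crossing $(x,e)$. As in [3], we tilt the normal. Let $r=e+s\tau(x)$, with $s$ chosen so that $r'\nabla V_-(x)=-J(x)/2>0$. By (2), $r'\nabla V_+(x)=J(x)/2<0$. Since $e'r>0$, the point $x$ is again a strict local maximizer along $r$.

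Suppose that a rim $(x,e)$ violates (6). For small $\epsilon>0$, the point $y=x-\epsilon(z-x)$ lies in $W_-$. Then $x\in[y,z]$ and $V(x)>\max\{V(y),V(z)\}$, which is a peak.

Now assume 1)–3). Sufficiency is proved in three steps.

*Step 1: If $t$ is not a rim level, then $L_t$ is locally convex.* Let $w\in L_t$. If $V(w)<t$, then $L_t$ coincides with $\Omega$ near $w$. If $V(w)=t$, there is an open ball $B$ around $w$ such that $V$ takes no rim level on $B\cap\Omega$, since there are only finitely many levels. By Lemma 4.2, $V$ is quasiconvex on $B\cap\Omega$. Hence $B\cap L_t$ is convex.

*Step 2: No segment $[z,y]$ has a peak.* Otherwise the points $y\in\operatorname{int}\Omega$ for which it has a peak form a nonempty open set. Discard the points $y$ for which

- the ray from $z$ through $y$ meets $E\setminus\{z\}$;
- this ray is tangent to $\Sigma$ at a point of $\Sigma\setminus(E\cup\{z\})$; or
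- $V_i(y)=V_i(z)$ for some nonconstant piece $V_i$.

The first and third sets have dimension at most $n-1$. The second is a null set, by Sard's theorem applied to $w\mapsto(w-z)/|w-z|$ on the smooth part of $\Sigma\setminus\{z\}$. Some $y$ therefore remains, and $[z,y]$ is transversal. Let $w$ be its last peak and apply Lemma 4.1.

In alternative (a), there is a rim $(w,e)$ with $e'(y-z)<0$. Since $z-w$ is a negative multiple of $y-z$, this contradicts (6).

In alternative (b), $\tau\ne0$ on $\Sigma$ near $w$, so a small ball around $w$ contains no rim point. By Lemma 4.2, $V$ is quasiconvex on this ball. Since $V<V(w)$ after $w$ and $V\le V(w)$ before $w$, it follows that $V=V(w)$ on a part of the segment just before $w$. The piece $V_i$ that is active there is thus constant on the whole line, and so $V_i(y)=V_i(z)$. By the choice of $y$, $V_i$ is a constant polynomial. This contradicts $\tau(w)\ne0$.

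*Step 3: $V$ is quasiconvex.* Otherwise Lemma 4.2, with $C=\Omega$, gives points $x,y$ and a rim point $w\in[x,y]$ with $V(w)>\max\{V(x),V(y)\}$. We also have $V(w)>V(z)$. Choose $t$, not a rim level, with

$$\max\{V(x),V(y),V(z)\}<t<V(w).$$

The set $L_t$ is closed. It is locally convex by Step 1. It is star-shaped about $z$ by Step 2, and hence connected. By Lemma 3.1 it is convex. But it contains $x$ and $y$ and not $w$, a contradiction. ∎

## VI. QUADRATIC PIECES ON POLYHEDRA

Let the regions now be convex polyhedra, which need not be bounded or meet face to face. Let

$$V_i(x)=\tfrac12x'H_ix+f_i'x+g_i,$$

where $H_i$ is any symmetric matrix. A set $S_{ij}$ of dimension $n-1$ is called a *facet*. It lies in a hyperplane $e_{ij}'x=b_{ij}$, where $e_{ij}$ points from $\Omega_i$ to $\Omega_j$. A facet is *level* if $V$ is constant on it. A level facet, with the orientation $(i,j)$, is a *rim facet* if

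$$\begin{aligned}&e_{ij}'\nabla V_i(x)>0\ \text{ for some }x\in S_{ij},\quad\text{or}\\ &e_{ij}'\nabla V_i=0\ \text{ on }S_{ij}\ \text{ and }\ e_{ij}'H_ie_{ij}<0.\end{aligned} \tag{7}$$

*Theorem 6.1:* In this setting, let $z\in\Omega$ be any point such that $V(z)$ is smaller than the value of $V$ on every rim facet. Then $V$ is quasiconvex iff the following conditions hold.

1) For each $i$, either $H_i\succeq0$, or $V_i$ and $\Omega_i$ satisfy the two conditions of Lemma 3.2.
2) Every facet that is not level satisfies
$$e_{ij}'\nabla V_i(x)\le e_{ij}'\nabla V_j(x)\quad\forall x\in S_{ij}. \tag{8}$$
3) Every rim facet satisfies $e_{ij}'z\le b_{ij}$.

*Proof:* Condition 1) says that each piece is quasiconvex on its region. It is necessary and it implies (4), so we assume it and identify the other conditions with those of Theorem 5.1.

Consider a crossing with the same region $\Omega_i$ on both sides. There $\Sigma$ consists of critical points of $V_i$, which form an affine set. This set is therefore a hyperplane, and $V_i=c+\kappa(e'x-b)^2$. Condition 1) forces $\kappa>0$. Such a crossing has $J=0$ and is not a rim.

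Every other crossing lies on a facet. Conversely, the relative interior points of a facet that lie outside $E$ are crossing points, and they are dense in the facet. On a level facet $\tau=0$. On any other facet, $\tau\ne0$ on a dense relatively open subset. By continuity, (5) is equivalent to condition 2).

A rim can only lie on a level facet. On such a facet, with value $c$, write

$$V_i(x)=c+(e_{ij}'x-b_{ij})\,\ell(x) \tag{9}$$

with $\ell$ affine. A crossing from $\Omega_i$ to $\Omega_j$ is a rim iff $\ell>0$ on $W_-$. Such a crossing exists iff either $\ell>0$ somewhere on $S_{ij}$, or $\ell(x)=-\kappa(e_{ij}'x-b_{ij})$ with $\kappa>0$. These are the two cases of (7). Thus rims and rim facets have the same levels, and (6) is condition 3). ∎

*Corollary 6.1:* Let all $H_i\succeq0$. If there is no rim facet, then $V$ is quasiconvex iff it is convex. This is the case in particular if every $H_i$ has rank at least two.

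*Proof:* Let $V$ be quasiconvex. On a level facet that is a rim facet in neither orientation, $e_{ij}'\nabla V_i\le0\le e_{ij}'\nabla V_j$. Hence (8) holds on all facets. The derivative of $V$ along a transversal segment is then nondecreasing. Such segments are dense, so $V$ is convex. For the last claim, the quadratic form of $H_i$ vanishes on the directions of a level facet of $\Omega_i$, and $H_i\succeq0$ then gives $\operatorname{rank}H_i\le1$. ∎

For $n\ge2$, $H_i\succ0$ and a rectangular grid, Theorem 6.1 and Corollary 6.1 reduce to the results of [3].

We turn to complexity. The input is the list of pieces and regions, with rational coefficients and with each region given by linear inequalities. It is promised to satisfy the assumptions of Section II. The dimension $n$ is part of the input.

*Theorem 6.2:*

- (a) For quadratic pieces, conditions 2) and 3) of Theorem 6.1 can be decided in polynomial time. Quasiconvexity can be decided in polynomial time if, for each $i$, either $H_i\succeq0$, or $\operatorname{rank}H_i\le2$, or finite lists of points and rays generating $\Omega_i$ are also supplied.
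- (b) For general quadratic pieces, deciding quasiconvexity is coNP-complete. It is coNP-hard for one piece on a box, and for one piece of Hessian rank three on a polytope.
- (c) For cubic pieces, deciding quasiconvexity is coNP-hard, even for two simplices on each of which the piece is strictly convex.

*Remark 6.1:* Part (a) covers arbitrary Hessians on triangulations. It also covers arbitrary Hessians on the grids of [3] when every axis is subdivided, since each region then has $2^n\le m$ vertices.

*Proof:* We use standard facts on linear programming from [17].

(a) Linear programming finds the facets and their hyperplanes. Substituting a parametrization of the hyperplane into $V_i$ shows whether a facet is level, and gives its value. Conditions (7) and (8) are sign tests for affine functions on polyhedra. If there are rim facets, take one of lowest value and find $z\in\Omega_i$ with $e_{ij}'z<b_{ij}$ and $\ell(z)>0$, with $\ell$ as in (9). Such a point exists by (7), it is found by linear programming, and $V(z)$ is below that value. This settles conditions 2) and 3).

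For condition 1), symmetric Gaussian elimination decides whether $H_i\succeq0$, and otherwise finds a rational representation (3) or shows that none exists. It remains to test whether $\Omega_i\subset K^\sigma$ for a sign $\sigma$.

If generators are supplied, we test whether the points lie in $K^\sigma$ and the rays lie in its recession cone. These are rational inequalities. For $\rho=1$, the test is whether $\sigma a_0\ge0$ on $\Omega_i$. For $\rho=2$, consider the numbers $\mu\ge0$ such that $\sigma a_0\pm\mu a_1\ge0$ on $\Omega_i$. By Farkas' lemma, finding their supremum $\mu^*$ is a linear program in $\mu$ and the multipliers. The inclusion holds iff this program is feasible and $\alpha_0(\mu^*)^2\ge\alpha_1$, where $\mu^*=\infty$ is allowed.

(b) By (a), the only failure that needs a certificate is that some $\Omega_i$ lies in neither $K^+$ nor $K^-$. A rational polyhedron has generators of polynomial size, and one violating point or ray for each sign is a certificate. The problem is therefore in coNP.

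For hardness on a box, let $L$ be the Laplacian of a graph with $p$ vertices and let $k\ge1$ be an integer. Put

$$V(x,t)=x'Lx-(4k-1)t^2\quad\text{on }[-1,1]^p\times[1,2].$$

By Lemma 3.2, $V$ is quasiconvex iff $x'Lx\le4k-1$ on $[-1,1]^p$. The maximum of $x'Lx$ there is four times the size of a maximum cut. Thus $V$ is quasiconvex iff there is no cut of size at least $k$, and the existence of such a cut is NP-complete [12].

For rank three, we adapt the device of geometric weights and linearized products from [13], [15]. Take a 3-SAT formula in $p\ge3$ variables, with three distinct variables in each clause. Let $\Omega$ be the polytope of all $(x,y,t)$ with $x\in[0,1]^p$, $t\in[1,2]$ and

$$\max\{0,\,x_i+x_j-1\}\le y_{ij}\le1\qquad(i<j),$$

such that the literals ($x_i$ or $1-x_i$) of each clause sum to at least one. The point with all $x_i=y_{ij}=1/2$ and $t=3/2$ is interior. Put

$$w=\sum_i9^ix_i,\qquad s=\sum_i9^{2i}x_i+2\sum_{i<j}9^{i+j}y_{ij},\qquad V=w^2-(s-1)t.$$

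Then

$$V=w^2+\tfrac14(s-1-t)^2-\tfrac14(s-1+t)^2,$$

which has the form (3) with $\rho=3$ and $\delta=0$. Since $s-1+t\ge0$ on $\Omega$, Lemma 3.2 shows that $V$ is quasiconvex iff $V\le0$ on $\Omega$. This holds iff $s-w^2\ge1$ on $\Omega$.

A satisfying assignment, with $y_{ij}=x_ix_j$, gives $s-w^2=0$. Suppose instead that the formula is unsatisfiable. Take a point of $\Omega$ and put $d_j=\min\{x_j,1-x_j\}$. Rounding $x$ to a nearest binary vector falsifies some clause, and the inequality of that clause gives $\sum_jd_j\ge1$. Moreover, $x_j(1-x_j)\ge d_j/2$, and the two lower bounds on $y_{ij}$ give $y_{ij}-x_ix_j\ge-d_j$. Since $\sum_{i<j}9^i<9^j/8$,

$$\begin{aligned}s-w^2&=\sum_j9^{2j}x_j(1-x_j)+2\sum_{i<j}9^{i+j}(y_{ij}-x_ix_j)\\ &\ge\sum_j9^{2j}d_j\left(\tfrac12-\tfrac14\right)\ge1.\end{aligned}$$

Hence $V$ is quasiconvex iff the formula is unsatisfiable.

(c) Let $P$ be a rational symmetric matrix. Split $\Omega=\{(x,t)\mid x\ge0,\ \sum_ix_i+|t|\le1\}$ into two simplices along $t=0$, and put

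$$V(x,t)=\gamma(|x|^2+t^2)+\max\{t,0\}\,x'Px,\qquad\gamma=1+\sum_{i,j}|P_{ij}|.$$

The Hessian of $t\,x'Px$ has norm at most $2\|P\|$ on $\Omega$, so both pieces are strictly convex on their regions. Each has at most one critical point there, so all crossings lie on $t=0$. At these crossings $\tau=(2\gamma x,0)\ne0$ and $J=x'Px$, and there are no rims. By Theorem 5.1, $V$ is quasiconvex iff $x'Px\ge0$ for all $x\ge0$. Deciding this is coNP-hard [14]. ∎

## VII. APPLICATION IN HYBRID MPC

Consider the system class of [3], written as

$$x_{k+1}=Ax_k+\phi(u_k).$$

The input is scalar, and $\phi$ is continuous on $[p_0,p_\nu]$ and affine with slope vector $B_s$ on $[p_{s-1},p_s]$, where $p_0<\dots<p_\nu$. For $U=(u_0,\dots,u_{N-1})\in[p_0,p_\nu]^N$, the cost is

$$V(U)=\tfrac12\sum_{k=1}^N(x_k-x_{\rm ref})'Q(x_k-x_{\rm ref}),\qquad Q\succeq0.$$

We allow $Q$ to be singular and some $B_s$ to vanish, so the pieces of $V$ are convex but not necessarily strictly convex. Stacking the state errors gives

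$$V(U)=\tfrac12X'\mathcal QX,\qquad X=\mathcal Ax_0-\mathcal R+\sum_{l=0}^{N-1}G_l\,\phi(u_l).$$

Here $\mathcal Q=\operatorname{diag}(Q,\dots,Q)$. For $t=1,\dots,N$, block $t$ of $\mathcal A$ is $A^t$, block $t$ of $\mathcal R$ is $x_{\rm ref}$, and block $t$ of $G_l$ is $A^{t-1-l}$ if $t>l$ and zero otherwise. We say that $u_l$ *affects the cost* if $\mathcal QG_lB_s\ne0$ for some $s$. Put

$$d_{ks}:=\mathcal QG_k(B_{s+1}-B_s).$$

*Theorem 7.1:* Suppose that at least two of the inputs $u_0,\dots,u_{N-1}$ affect the cost. Then the following are equivalent.

1) $V$ is quasiconvex.
2) $V$ is convex.
3) For $k=0,\dots,N-1$ and $s=1,\dots,\nu-1$,
$$d_{ks}'\big(\mathcal Ax_0-\mathcal R+G_k\phi(p_s)\big)+\sum_{l\ne k}\ \min_{0\le\sigma\le\nu}d_{ks}'G_l\,\phi(p_\sigma)\ \ge\ 0. \tag{10}$$

*Proof:* On the hyperplane $u_k=p_s$, the jump of $\partial V/\partial u_k$ is $d_{ks}'X$. This is a sum of continuous piecewise affine functions of the individual $u_l$, so its minimum over the hyperplane within the box is the left side of (10). Hence 3) says that (8) holds on all facets. As in the proof of Corollary 6.1, this gives 2), and 2) implies 1).

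Assume 1) and take any $U$ with $u_k=p_s$. Choose $l\ne k$ such that $u_l$ affects the cost. Move $u_l$ to the nearest point of an interval $[p_{\sigma-1},p_\sigma]$ with $\mathcal QG_lB_\sigma\ne0$. This leaves $\mathcal QG_l\phi(u_l)$ unchanged, and hence also $d_{ks}'X$. The new point lies on a facet in the hyperplane $u_k=p_s$ on which $V$ is strictly convex in $u_l$. That facet is not level, so Theorem 6.1 gives $d_{ks}'X\ge0$. This proves 3). ∎

The $N(\nu-1)$ inequalities (10) are linear in $x_0$. For rational data they can be computed in time polynomial in $N$ and the size of the system data. The partition itself has $N(\nu-1)\nu^{N-1}$ facets, each of which enters the test in [3].

## VIII. EXAMPLES

Consider the following piecewise affine functions on $\mathbb R^2$, with one region for each affine piece:

$$V(x)=\max\{1-x_1-x_2,\ \min\{0,x_1\}\},$$

$$\widetilde V(x)=\max\{1-x_1-x_2,\ \min\{0,x_1,x_2\}\}.$$

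Both are quasiconvex near every point. Indeed, they are affine where $x_1+x_2<1$, and near any other point they are the maximum of an affine function and a monotone function of one coordinate. Hence both satisfy (4) and (5). Take $z=(-1,4)$, where both have the value $-1$.

The rims of $V$ form the half-line $x_1=0$, $x_2>1$, with $e=(1,0)$ and level $0$. Condition (6) holds, so $V$ is quasiconvex.

This function is not a rescaled convex function. Suppose that $V=g\circ F$ with $F:\mathbb R^2\to\mathbb R$ convex and $g$ nondecreasing. Since $V$ takes both signs arbitrarily close to $(-1,2)$, continuity of $F$ forces $F=F(-1,2)$ on the set $\{V=0\}$. That set has interior points, which would then minimize $F$, and hence $V$. This contradicts $V(z)=-1$.

The function $\widetilde V$ has further rims on $x_2=0$, $x_1>1$, with $e=(0,1)$. These violate (6), and indeed the segment from $(-1,4)$ to $(4,-1)$ has a peak. No local test can detect this. Note also that $(-1,-1)$ lies on the lower side of all rims, but $\widetilde V(-1,-1)=3$. The requirement on $V(z)$ in Theorem 5.1 therefore cannot be dropped.

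Finally, $\min\{2|x|^2,\ |x|^2+1\}$ has strictly convex pieces that meet on the unit sphere, where $\tau=0$ and $J=-2$. It is not convex, but it satisfies Theorem 5.1 with $z=0$. Thus the equivalence of quasiconvexity and convexity found in [3] depends on the interfaces being flat.

## IX. CONCLUSION

Quasiconvexity of a continuous piecewise polynomial function on a closed convex set is determined by a Hessian condition inside the regions, a jump condition between them, and the position of one point relative to the rims. For quadratic pieces on polyhedra, the last two conditions reduce to linear programming. The whole test runs in polynomial time when each nonconvex piece has Hessian rank at most two or a region with known generators. Unless P = NP, the rank bound cannot be raised to three, and the test cannot be extended to cubic pieces.

For the MPC class considered, with at least two inputs affecting the cost, the test needs no enumeration of mode sequences. That argument uses the fact that the mode depends only on the input. State-dependent switching is not covered by it.
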